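# A Short Proof of Cycling in Three-Person Matching Pennies

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the limit cycle theorem of Jordan (1993) for three-person matching pennies. The theorem assumes that players best respond to expectations which approach the empirical frequencies uniformly, that the initial frequencies lie off one diagonal of the cube, and that the initial date is large enough. It concludes that the cluster points of every expectations path form a particular hexagon. The proof works directly in discrete time, allows arbitrary tie-breaking, and uses one counting lemma and one two-line calculation. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

## 1. Introduction

Shapley (1964) showed that fictitious play can cycle in a game with a unique Nash equilibrium. Jordan (1993, Theorem 4.11) obtained a stronger conclusion for a three-person version of matching pennies. From any initial frequencies off a single line segment, and any sufficiently late initial date, expectations approach a hexagonal cycle. The expectations need only approach the empirical frequencies uniformly, at any rate. This latitude allowed Jordan to conclude that the equilibrium is locally unstable under naive Bayesian learning.

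The same latitude is the main source of difficulty. Near a plane of indifference a player may choose either strategy, and may go on choosing arbitrarily for many periods. One must show that such choices can neither stall the path nor steer it toward the equilibrium. Jordan's proof separates cases according to the initial octant and the planes of indifference near the path. It then uses a geometric estimate and an eigenvalue calculation to obtain contraction toward the cycle.

Much is known about the continuous-time dynamics, in which expectations are exact. Gaunersdorfer and Hofbauer (1995) identify the hexagon as the attractor of the best-response dynamics in this game. Glass and Pasternack (1978) had earlier established stable cycles for piecewise linear equations of the same type. Krishna and Sjöström (1998) study cycles of fictitious play through linear return maps, and Biggar and Papadimitriou (2026) develop this approach to prove the stability of a large class of cycles, including Jordan's. To deduce Jordan's theorem from a continuous-time result, one must still show that the perturbed discrete path stays in the basin of the cycle and accumulates on all of it. The standard tool for this is the perturbation theory for differential inclusions of Benaïm *et al.* (2005).

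The proof below requires neither the continuous-time analysis nor the perturbation theory, and it makes no division into cases. Some of its ingredients are old. Cumulative totals are used in place of averages by Robinson (1951), growing runs of play are the basis of Shapley's argument, and the fractional linear map $F$ below is the usual passage from one plane of indifference to the next.

The simplification has two sources. First, play is divided into phases by watching only one player's total. While that total is large, it forces the three players' choices one after another, wherever the other totals lie. Second, $F$ contracts a weighted maximum distance to a corner of the hexagon. A single induction on this distance shows both that the phases continue forever and that they approach the cycle.

Section 2 states the theorem and Section 3 proves it, without using any of the results just cited. Section 4 contains concluding remarks.

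## 2. Convergence to the Limit Cycle

**2.1. Definitions.** Each of three players chooses *heads* or *tails*. Player 1 wins by matching player 2, player 2 wins by matching player 3, and player 3 wins by differing from player 1. A win pays $1$ and a loss pays $-1$. Player indices are read modulo 3. A point $p$ of the cube $Q=[0,1]^3$ lists the three players' probabilities or frequencies of *heads*.

An *expectations process* consists of functions $e^i\colon[0,1]\times\{1,2,\dots\}\to[0,1]$, $i=1,2,3$. If player $i+1$ has played *heads* with frequency $q$ over $t$ periods, then player $i$ assigns probability $e^i(q,t)$ to that player's choosing *heads* next.

**2.2. Assumption.** As $t\to\infty$,
$$\varepsilon(t):=\max_i\ \sup_{q\in[0,1]}|e^i(q,t)-q|\to0 .$$
This is Assumption 4.6 of Jordan (1993).

**2.3. Dynamics.** A *frequency path from* $(\hat p,t^0)$ starts at $\hat p_{t^0}=\hat p\in Q$. For each $t\ge t^0$, player $i$ forms the expectation
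$$p_{i+1,\,t+1}=e^i(\hat p_{i+1,\,t},\,t)$$
and plays a best response to it in period $t+1$. Either strategy is allowed when the expectation is $\frac12$. The new frequency $\hat p_{i,\,t+1}$ is $(t\hat p_{i,t}+1)/(t+1)$ after *heads* and $t\hat p_{i,t}/(t+1)$ after *tails*. The sequence $\{p_t\}_{t>t^0}$ is an *expectations path from* $(\hat p,t^0)$.

**2.4. The Diagonal and the Hexagon.** Define centered coordinates $z_n$ on $Q$, for all integers $n$, by
$$z_0=2p_3-1,\qquad z_1=2p_2-1,\qquad z_2=2p_1-1,\qquad z_{n+3}=-z_n .$$
The sequence has period six, and any three consecutive terms determine $p$. Let $M$ be the segment from $(0,1,0)$ to $(1,0,1)$, that is, the set on which $z_0=-z_1=z_2$.

Let $g=(1+\sqrt5)/2$, so that $g^{-1}+g^{-2}=1$. Let $v_n\in Q$ be the point at which
$$(z_n,z_{n+1},z_{n+2})=(g^{-1},g^{-2},0),$$
and let $C$ be the union of the six segments $[v_n,v_{n+1}]$. The points $v_0,\dots,v_5$ are Jordan's $p^c,p^d,p^e,p^f,p^a,p^b$, in that order, so $C$ is the cycle in his theorem.

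**2.5. THEOREM** (Jordan, 1993). *Let Assumption 2.2 hold and let $\hat p\in Q\setminus M$. For all sufficiently large $t^0$, every expectations path from $(\hat p,t^0)$ has exactly $C$ as its set of cluster points.*

## 3. Phases of Play

**3.1. Net Counts.** Given a frequency path, put $N_n(t)=t\,z_n(\hat p_t)$. Thus $N_0,N_1,N_2$ count *heads* minus *tails* for players 3, 2, 1, respectively. We have $N_{n+3}=-N_n$, $|N_n(t)|\le t$, and $N_n(t+1)-N_n(t)=\pm1$. According to this sign, $N_n$ *rises* or *falls* at $t$.

Let $h(T)$ be the least integer greater than $\max_{t\le14T}2t\varepsilon(t)$. The function $h$ is positive and nondecreasing, and Assumption 2.2 gives $h(T)/T\to0$. Up to period $14T$, a net count of absolute value at least $h(T)$ puts the expectation strictly on the same side of $\frac12$ as the frequency. The best responses of all three players therefore obey one rule:
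$$\text{if } t^0\le t\le14T\text{ and }N_n(t)\ge h(T),\text{ then }N_{n+1}\text{ rises at }t. \tag{1}$$
Player 3's wish to differ is accounted for by the sign in $N_3=-N_0$.

**3.2. Definitions.** Suppose $T\ge t^0$ and $N_n(T)\ge h(T)$. The *phase of index $n$ beginning at $T$* ends at the first $T'>T$ with $N_n(T')<h(T)$. Its *initial* and *final states* are
$$(x,y)=\frac{(N_n(T),\,N_{n+1}(T))}{T},\qquad (x',y')=\frac{(N_{n+1}(T'),\,N_{n+2}(T'))}{T'} .$$
The phase is *regular* if $N_{n+1}(T)\ge-2h(T)$ and $|N_{n+2}(T)|\le2h(T)$. Let
$$F(x,y)=\frac{(x+y,\ x)}{1+x}.$$
Below, $O(u)$ denotes a number or vector bounded by an absolute constant times $u$. In particular, the constant does not depend on the path.

**3.3. LEMMA.** *Consider a phase of index $n$ beginning at $T$, and write $h=h(T)$. Then $T'\le14T$, and*
$$N_{n+1}(T')\ge(x+y)T-h,\qquad N_{n+2}(T')\ge-2h,\qquad |N_{n+3}(T')|\le h. \tag{2}$$
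*If the phase is regular, then for $T\le t\le T'$,*
$$(N_n,N_{n+1},N_{n+2})(t)=T\,(x,y,0)+(t-T)(-1,1,1)+O(h), \tag{3}$$
*and consequently*
$$T'/T=1+x+O(h/T),\qquad (x',y')=F(x,y)+O(h/T). \tag{4}$$

*Proof.* Let $k\ge h$ be any integer such that $N_{n+1}(T)\ge-k$ and $N_{n+2}(T)\ge-k$. Consider only periods before $\min\{T',14T\}$, and apply (1) three times.

- $N_{n+1}$ rises from period $T$ on, so it is at least $k$ from period $T+2k$ on.
- Hence $N_{n+2}$ rises from period $T+2k$ on. It is at least $-3k$ in that period, so it is at least $k$ from period $T+6k$ on.
- Hence $N_{n+3}$ rises, that is, $N_n$ falls, from period $T+6k$ on.

We may always take $k=T$, since $T\ge N_n(T)\ge h$. If the phase lasted beyond $14T$, this would give $N_n(14T)=N_n(7T)-7T\le0$, a contradiction. So $T'\le14T$.

Since $N_{n+1}$ rises throughout the phase, $N_n+N_{n+1}$ never decreases. At the last step $N_n$ falls below $h$, so $0\le N_n(T')<h$. These facts give the first and third parts of (2). Because that step is a fall, (1) also forces $N_{n-1}(T'-1)<h$. Thus $N_{n+2}(T')=-N_{n-1}(T')>-h-1\ge-2h$, which is the second part.

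In a regular phase we may take $k=2h$. Every step of $(N_n,N_{n+1},N_{n+2})$ after the first $12h$ then equals $(-1,1,1)$, which proves (3). At $t=T'$, the first coordinate of (3) gives $T'-T=xT+O(h)$, and the other two give $T'(x',y')=T(x+y,x)+O(h)$. Since $x>0$ and $|x'|,|y'|\le1$, (4) follows. ∎

**3.4. The Contraction.** Measure the distance from $(x,y)$ to $(g^{-1},g^{-2})$ by
$$\rho(x,y)=\max\{|1-gx|,\ |1-g^2y|\}.$$
If $x\ge0$ and $(\bar x,\bar y)=F(x,y)$, then
$$
\begin{aligned}
(1+x)(1-g\bar x)&=g^{-2}(1-gx)+g^{-1}(1-g^2y),\\
(1+x)(1-g^2\bar y)&=1-gx .
\end{aligned}
$$
The weights $g^{-2}$ and $g^{-1}$ sum to one, so
$$\rho(F(x,y))\le\frac{\rho(x,y)}{1+x}. \tag{5}$$

**3.5. Proof of Theorem 2.5.** Let $\mu=\max_n z_n(\hat p)$. There is an index $m$ with $z_m(\hat p)=\mu$ and
$$\delta:=z_m(\hat p)+z_{m+1}(\hat p)>0 .$$
Otherwise $z_n=\mu$ would always imply $z_{n+1}=-\mu$, and hence $z_{n+4}=\mu$. The sequence, having period six, would alternate between $\mu$ and $-\mu$, and $\hat p$ would lie in $M$.

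Put $c=\delta/60\le1/30$ and $\eta=\sup_{T\ge t^0}h(T)/T$. We take $t^0$ so large that $\eta\le c$ and the two $O(\eta)$ errors in (6) and (7) below are at most $c/2$. This choice does not depend on the path.

Starting with $t_m=t^0$, we run phases of indices $m,m+1,\dots$ in succession. Phase $n$ begins at $t_n$ and ends at $t_{n+1}$. Write
$$(x_n,y_n)=(N_n(t_n),N_{n+1}(t_n))/t_n,\qquad \rho_n=\rho(x_n,y_n).$$
Phase $n$ can begin provided $x_n\ge c$. By (2) and the monotonicity of $h$, every phase after the first is regular.

*The first two phases.* Phase $m$ can begin because $x_m\ge\delta/2$. By Lemma 3.3,
$$x_{m+1}\ge(\delta-\eta)/14\ge4c,\qquad y_{m+1}\ge-2\eta .$$
So phase $m+1$ can begin, and its initial state is within $2\eta$ of the rectangle $[4c,1]\times[0,1]$. The map $F$ sends this rectangle into $[2c,1]\times[2c,\frac12]$, on which $\rho\le1-3c$. By (4),
$$\rho_{m+2}\le1-3c+O(\eta)\le1-2c . \tag{6}$$

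*The later phases.* Suppose $n\ge m+2$ and $\rho_n\le1-2c$. Then $x_n\ge2c/g>c$, so phase $n$ can begin. By (4) and (5),
$$\rho_{n+1}\le\frac{\rho_n}{1+c}+O\!\left(\frac{h(t_n)}{t_n}\right). \tag{7}$$
The right side is at most $(1-2c)/(1+c)+c/2\le1-2c$. By induction the phases continue forever, and so $t_n\to\infty$. Taking upper limits in (7) gives $\rho_n\to0$. Therefore
$$(x_n,y_n)\to(g^{-1},g^{-2})\qquad\text{and, by (4),}\qquad t_{n+1}/t_n\to1+g^{-1}=g .$$

*The cluster points.* For $t_n\le t\le t_{n+1}$, divide (3) by $t$ and put $\lambda=t_n/t$. Uniformly over the phase, as $n\to\infty$,
$$(z_n,z_{n+1},z_{n+2})(\hat p_t)=\lambda\,(g^{-1},g^{-2},0)+(1-\lambda)(-1,1,1)+o(1).$$
During the phase, $\lambda$ decreases from $1$ to $g^{-1}+o(1)$ in steps of at most $1/t_n$. At $\lambda=1$ the main term represents $v_n$. At $\lambda=g^{-1}$ it equals $(0,g^{-1},g^{-2})$, which represents $v_{n+1}$. Hence the Hausdorff distance between $\{\hat p_t: t_n\le t\le t_{n+1}\}$ and $[v_n,v_{n+1}]$ tends to zero.

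Each side of $C$ recurs every six phases, so the set of cluster points of $\{\hat p_t\}$ is exactly $C$. Assumption 2.2 gives $p_{t+1}-\hat p_t\to0$, so the same is true of $\{p_t\}$. ∎

## 4. Conclusion

The analysis of the frequency path uses the players' behavior only through rule (1). It therefore applies unchanged to expectations which depend on the whole history of play, provided their distance from the empirical frequencies has a bound which tends to zero uniformly over histories.

The proof also gives the timing of the cycle. Under the hypotheses of Theorem 2.5, a single strategy triple is played in all but a vanishing fraction of each phase, and the ratio of successive phase lengths tends to $g$. This is the growth rate which Jordan (1993, Appendix) found numerically for fictitious play.
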